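# Event-based State Estimation: Universal Deterministic Protocols for a Lossless Bus and Their Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-based estimation protocol is proposed whose traffic is compared with that of other protocols on every individual measurement sequence. Several sensors share a lossless bus with priority arbitration and must reproduce a centralized linear observer, with known input, up to a guaranteed error. Let any countable library of protocols with digital payloads and guaranteed error $\varepsilon$ be given, and let $\lambda>1$. One deterministic protocol then guarantees the error $\lambda\varepsilon$ and sends at most

$$c(\lambda)=1\Big/\log_2\frac{2\lambda}{\lambda+1}$$

packets for each bit needed to name a library protocol and describe its traffic. The factor does not depend on the number of sensors, the plant, the observer, the horizon or the disturbances. No smaller factor has this property for deterministic protocols. If the sensors of the library protocols do not listen to the bus and payloads are unrestricted, packets can be compared with packets, and the infimum of the deterministic competitive ratios is $2\lambda/(\lambda-1)$. The first bound is extended to feedback control, with every competitor evaluated in its own closed loop. The protocols are not claimed to be computationally efficient.

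## 1 Introduction

A sensor that reports at a fixed rate occupies the network whether or not it has anything new to say. Event-based estimation is meant to remove this waste. A packet should be sent only when the required accuracy cannot be kept without it.

Trimpe [1] gave the accuracy requirement a strong form. Sensors on a common bus *emulate* a given centralized observer, and the difference to that observer stays below a fixed bound even under unbounded disturbances. The saving in communication is demonstrated in [1] by simulation and experiment. To prove that a protocol transmits only when necessary, one must compare it with everything else that could have been done on the same data. This includes other thresholds, other predictors, other payloads and other uses of overheard packets.

In this article, such a comparison is carried out. We fix a countable library of emulating protocols, which may contain every one that can be written as a finite program. Because the observer is linear and the error bound holds for all disturbances, any possible traffic of a library protocol can be turned into a certificate that the sensors check separately. The sensors take a weighted vote over these certificates, and each packet refutes a fixed fraction of them.

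For a lossless bus and a known input, the main contributions are as follows.

(i) We construct a deterministic protocol with $\lambda$ times the error bound of the library. On every measurement sequence it sends at most $c(\lambda)$ packets per bit of any digital library protocol. The bits counted describe payloads, senders, transmission times and the choice of protocol (Theorems 1 and 2, Corollary 1).

(ii) If the sensors of the library protocols do not listen, a protocol with unrestricted payloads sends arbitrarily close to $2\lambda/(\lambda-1)$ packets per packet, up to an additive constant (Theorem 3).

(iii) Among constants that hold for every number of sensors, both are optimal for deterministic protocols (Theorem 4). Randomization improves the constant in bound (7) below by a factor of less than $2.8$ (Proposition 1).

(iv) Contribution (i) extends to distributed control (Theorem 5).

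### 1.1 Related work

Distributed event-based estimation on a bus was developed in [1–3]; later multi-sensor designs include [4–6]. These works establish stability or error bounds for particular triggers. Optimal triggers are known for certain single-link problems with a given stochastic model [7, 8]. No disturbance model is assumed here.

Comparisons on individual input sequences have been studied in distributed monitoring. Yi and Zhang [9] compare a single tracker with an offline one that sends values or predictions, and Tang *et al.* [10] consider several observers. Davis *et al.* [11] reallocate a fixed budget among users online. Mäcker *et al.* [12] use a broadcast channel and compete with filter-based algorithms. To our knowledge, these results do not provide a comparison with arbitrary bus protocols. The requirement that we impose is a form of instance optimality in the sense of Fagin *et al.* [13].

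Several of our ingredients are known.

- Splitting a linear filter into local contributions goes back to Speyer [14].
- The rectangle property behind Lemma 1 is standard in communication complexity [15]. The resulting sets resemble the safe zones of [16].
- Discarding or penalizing weighted hypotheses is the halving or weighted majority method [17].
- Voting among intervals is used by Marzullo [18]. Gasparin and Ramdas [19, Thm. 2.8] bound the size of a voted set by a multiple of the average size. Lemma 2 applies this type of bound at each sensor.

What is added is that separate votes at the sensors yield a guarantee for the joint estimate with no loss in the number of sensors, and that the resulting constants are exact.

### 1.2 Notation

We write $\mathbb N_N=\{1,\dots,N\}$ and $\log=\log_2$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm. Balls are closed and may have any center. Sums of sets are Minkowski sums. A matrix is stable if its spectral radius is less than one. For $\lambda>1$, set

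$$\theta=\frac{\lambda-1}{2\lambda},\qquad\text{so that}\qquad 1-2\theta=\frac1\lambda,\qquad c(\lambda)=\frac{-1}{\log(1-\theta)} .$$

For example, $c(2)\approx2.41$ and $c(1.1)\approx14.9$.

## 2 Problem statement: emulation with the least communication

### 2.1 Networked dynamic system

The process and its $N$ sensors are described by

$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y_i(k)=C_ix(k)+w_i(k), \tag{1}$$

with $x(k)\in\mathbb R^n$, $i\in\mathbb N_N$ and $k\ge1$. The reading $y_i(k)$ lies in a set $\mathbb Y_i\subseteq\mathbb R^{p_i}$, for instance the whole space or the range of a converter. The disturbances are otherwise unrestricted, so every sequence of readings can occur. Besides the sensors, any number of estimator agents listen to the bus.

**Assumption 1.** At step $k$, all agents know $u(0),\dots,u(k-1)$.

**Assumption 2.** Each step consists of slots. In each slot, any sensor may contend for the bus. The contender with the lowest index sends one packet, which all agents receive before the next slot. The step ends with the first slot in which nobody contends.

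Both assumptions hold throughout. The second idealizes the arbitration of a Controller Area Network. It lets a sensor revise its decision after each packet, which Section 6.1 shows to be essential.

### 2.2 Reference design

The centralized observer is

$$\hat x_{\rm c}(k)=\Phi\hat x_{\rm c}(k-1)+(I-LC)Bu(k-1)+\sum_{i=1}^NL_iy_i(k), \tag{2}$$

where $C$ stacks the $C_i$, $L=[L_1,\dots,L_N]$, and $\Phi=(I-LC)A$ is stable. Its initial value is known to all agents. Sensor $i$ can compute its own contribution

$$\xi_i(k)=\Phi\xi_i(k-1)+L_iy_i(k),\qquad \xi_i(0)=0. \tag{3}$$

All agents can compute the response $\xi_0(k)$ of (2) to zero readings. By superposition,

$$\hat x_{\rm c}(k)=\xi_0(k)+\sum_{i=1}^N\xi_i(k). \tag{4}$$

### 2.3 Protocols and their traffic

A *packet* consists of a step, a sender and a payload. A *record* is a finite list of packets with nondecreasing steps.

A *protocol* specifies whether each sensor contends, and with which payload, as a function of $k$, the known inputs, the sensor's own readings so far and the current record. It also specifies an estimate $\hat x(k)$ as a function of $k$, the known inputs and the record at the end of step $k$. Every step must end after finitely many slots, and $\hat x(0)=\hat x_{\rm c}(0)$.

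A protocol is *digital* if its payloads come from a countable set. It is an *$\varepsilon$-emulator* if

$$\|\hat x_{\rm c}(k)-\hat x(k)\|\le\varepsilon\qquad\text{for all } k,\ y,\ u. \tag{5}$$

For example, sensor $i$ in [1] sends $y_i(k)$ when its innovation has norm at least $\delta_i$. On a lossless bus, this is an $\varepsilon$-emulator with $\varepsilon=\sum_ig_i\delta_i$, where $g_i=\sum_{t\ge0}\|\Phi^tL_i\|$. It is digital if the sensors have finite resolution.

The traffic of a digital protocol is measured by a *code*. This is any real function $\ell$ on its records with $\sum_\tau2^{-\ell(\tau)}\le1$. For $b$-bit payloads, the *standard code* of a record with $m$ packets is

$$\ell=1+\sum_{t=1}^m\Big(1+b+\log N+\log\big((\Delta_t+1)(\Delta_t+2)\big)\Big),$$

where $\Delta_t\ge0$ is the number of steps since the preceding packet, or since time zero. This is a code because $\sum_{\Delta\ge0}1/((\Delta+1)(\Delta+2))=1$. For $m\geq1$ packets within $T$ steps, concavity gives

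$$\ell\le1+m\big(1+b+\log N+2\log(2+T/m)\big). \tag{6}$$

A code adapted to the protocol can be much shorter.

### 2.4 Problem statement

A *library* is a nonempty countable collection of $\varepsilon$-emulators, indexed by $j$, with weights $\pi_j>0$ and $\sum_j\pi_j\le1$. Each digital member comes with a code. Let $m_j(T)$ and $\ell_j(T)$ be the number of packets and the code length that protocol $j$ would produce on the actual data in steps $1,\dots,T$. Let $m(T)$ be the number of packets of the protocol to be designed.

**Problem 1.** For given $\lambda$, find the smallest $c$ with the following property. For every system and every library of digital $\varepsilon$-emulators, there is a $\lambda\varepsilon$-emulator with

$$m(T)\le c\,\Big(\ell_j(T)+\log\frac1{\pi_j}\Big)\qquad\text{for all } j,\ T,\ y,\ u. \tag{7}$$

The index $j$ may be chosen after the data have been seen. Bound (7) therefore covers competitors whose thresholds and models were tuned in hindsight.

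**Problem 2.** Achieve (7) when the estimate is used for feedback and each library protocol is evaluated in its own closed loop.

## 3 Event-based state estimation with a single sensor-estimator link

For $N=n=1$, the classical halving method [17] applies. We recall it to motivate the general design.

Each pair $h=(j,\tau)$ of a library protocol and a record determines a sequence $\hat x^h(k)$. These are the estimates that protocol $j$ would produce on hearing $\tau$ followed by silence. Give $h$ the weight $\pi_j2^{-\ell_j(\tau)}$, and let $\hat x(k)$ be a weighted median of the $\hat x^h(k)$.

If $\hat x_{\rm c}(k)$ exceeds the median by more than $\varepsilon$, the sensor sends the symbol $+$. Both agents then discard every $h$ whose estimate is at or below the median. The symbol $-$ is used symmetrically, and the test is repeated until it is passed.

Each packet removes at least half of the remaining weight. The pair formed by $j$ and its true record up to step $T$ is not discarded in the first $T$ steps. This gives (7) with $c=1$.

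With several sensors, no agent knows $\hat x_{\rm c}(k)$, so this test is unavailable. Moreover, different protocols divide the tolerance among the sensors in different ways. A local test must leave each sensor enough room without exceeding the total tolerance.

## 4 Event-based state estimation with multiple agents

### 4.1 Architecture

A *certificate* $h$ assigns to each step $k$ nonempty sets $S_1^h(k),\dots,S_N^h(k)\subseteq\mathbb R^n$ whose sum lies in a ball of radius $\varepsilon$. The sets may depend on the known inputs, but not on the readings. The certificate is *valid up to $T$* if $\xi_i(k)\in S_i^h(k)$ for all $i\in\mathbb N_N$ and $1\le k\le T$.

A *family* is a countable collection of certificates with weights $\mu_h>0$ and $\sum_h\mu_h\le1$. Define

$$H(T)=-\log\sum_{h\text{ valid up to }T}\mu_h .$$

The family is *complete* if $H(T)$ is finite for all $T$, $y$ and $u$.

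**Lemma 1.** *For every library of digital $\varepsilon$-emulators, in any norm, there is a complete family with $H(T)\le\ell_j(T)+\log(1/\pi_j)$ for all $j,T,y,u$.*

*Proof.* Fix $u$, a protocol $j$ and a record $\tau$. Let $\tau_k$ consist of the packets of $\tau$ from steps $1,\dots,k$. Let $R$ be the set of reading sequences of length $k$ on which protocol $j$ produces exactly $\tau_k$. If $R$ is empty, put $S_i(k)=\{0\}$ for all $i$.

Otherwise, let $R_i$ be the projection of $R$ onto the readings of sensor $i$. We claim that $R=R_1\times\dots\times R_N$. Take $y$ in the product and argue by induction over the slots.

- Suppose that $\tau_k$ shows a packet of sensor $i$ in the current slot. Then no sensor $i'<i$ contends on any sequence in $R_{i'}$, and sensor $i$ contends with the recorded payload on every sequence in $R_i$.
- Suppose that $\tau_k$ shows the end of the step. Then no sensor $i$ contends on any sequence in $R_i$.

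In both cases $y$ reproduces the slot, which proves the claim.

Let $S_i(k)$ be the set of values of $\xi_i(k)$ over $R_i$. The estimate of protocol $j$ is constant on $R$. By (4), (5) and the product structure, $\sum_iS_i(k)$ lies in a ball of radius $\varepsilon$. These sets depend on $u$ only through $u(0),\dots,u(k-1)$.

We have thus defined a certificate $h=(j,\tau)$. Give it the weight $\pi_j2^{-\ell_j(\tau)}$. These weights sum to at most one. If $\tau$ is the true record of protocol $j$ up to step $T$, then $h$ is valid up to $T$. ∎

In the proposed architecture, all agents keep the same set of *live* certificates. Initially this is the whole of a complete family. Let $p$ denote the weights normalized to sum to one on the live set. Certificates are discarded only in response to packets, so every agent knows $p$.

### 4.2 Event trigger

Fix the step $k$. Let $\underline s^h_{i\nu}$ and $\overline s^h_{i\nu}$ be the infimum and supremum of coordinate $\nu\in\mathbb N_n$ over $S_i^h(k)$. By the definition of a certificate, they are finite and satisfy

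$$\sum_{i=1}^N\big(\overline s^h_{i\nu}-\underline s^h_{i\nu}\big)\le2\varepsilon. \tag{8}$$

Before each slot, the agents compute the quantiles

$$\alpha_{i\nu}=\max\{s:\ p(\underline s^h_{i\nu}\ge s)\ge\theta\},\qquad
\beta_{i\nu}=\min\{s:\ p(\overline s^h_{i\nu}\le s)\ge\theta\}. \tag{9}$$

Both exist by one-sided continuity of distribution functions. The trigger is

$$\text{sensor } i \text{ contends}\iff \xi_{i\nu}(k)>\beta_{i\nu}\ \text{ or }\ \xi_{i\nu}(k)<\alpha_{i\nu}\ \text{ for some }\nu. \tag{10}$$

The payload names one violated inequality, chosen by a fixed rule, and thus takes one of $2n$ values.

- If it reports $\xi_{i\nu}(k)>\beta_{i\nu}$, all certificates with $\overline s^h_{i\nu}\le\beta_{i\nu}$ are discarded.
- If it reports $\xi_{i\nu}(k)<\alpha_{i\nu}$, all certificates with $\underline s^h_{i\nu}\ge\alpha_{i\nu}$ are discarded.

### 4.3 State estimator

When the step ends, the estimate is formed from the final quantiles:

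$$\hat x_\nu(k)=\xi_{0\nu}(k)+\sum_{i=1}^N\frac{\alpha_{i\nu}+\beta_{i\nu}}2 . \tag{11}$$

We call (9)–(11) the *voting protocol*.

### 4.4 Error and communication analysis

#### 4.4.1 Difference to centralized estimator

No single certificate need contain the intervals $[\alpha_{i\nu},\beta_{i\nu}]$ of all sensors. The error is bounded nevertheless, because (8) is preserved under averaging.

**Lemma 2.** *If no sensor contends, then $\|\hat x_{\rm c}(k)-\hat x(k)\|\le\lambda\varepsilon$.*

*Proof.* By (10), $\alpha_{i\nu}\le\xi_{i\nu}(k)\le\beta_{i\nu}$ for all $i$ and $\nu$. By (9),

$$p(\underline s^h_{i\nu}>\alpha_{i\nu})\le\theta,\qquad p(\overline s^h_{i\nu}<\beta_{i\nu})\le\theta .$$

Hence the certificates with $[\underline s^h_{i\nu},\overline s^h_{i\nu}]\supseteq[\alpha_{i\nu},\beta_{i\nu}]$ have weight at least $1-2\theta=1/\lambda$. It follows that

$$\beta_{i\nu}-\alpha_{i\nu}\le\lambda\sum_hp_h\big(\overline s^h_{i\nu}-\underline s^h_{i\nu}\big).$$

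Summing over $i$ and using (8) gives $\sum_i(\beta_{i\nu}-\alpha_{i\nu})\le2\lambda\varepsilon$. The claim follows from (4) and (11). ∎

#### 4.4.2 Number of packets

**Theorem 1.** *For every complete family and every $\lambda>1$, the voting protocol is a $\lambda\varepsilon$-emulator in the maximum norm, and*

$$m(T)\le c(\lambda)\,H(T)\qquad\text{for all } T,\ y,\ u. \tag{12}$$

*Proof.* A packet of sensor $i$ in step $k$ discards only certificates with $\xi_i(k)\notin S_i^h(k)$. Throughout the first $T$ steps, the unnormalized live weight is therefore at least $2^{-H(T)}>0$. In particular, $p$ is well defined.

By (9), each packet multiplies the live weight by at most $1-\theta$. After $m$ packets within these steps, we thus have $2^{-H(T)}\le(1-\theta)^m$. This shows that every step ends and proves (12). Lemma 2 gives the error bound. ∎

Combining Theorem 1 with Lemma 1 gives the upper bound for Problem 1.

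**Corollary 1.** *For every library of digital $\varepsilon$-emulators and every $\lambda>1$, there is a $\lambda\varepsilon$-emulator with $\lceil\log 2n\rceil$-bit payloads that satisfies (7) with $c=c(\lambda)$.*

In particular, if any library protocol eventually falls silent, so does the voting protocol. Against a protocol with $b$-bit payloads, (6) bounds the ratio of packet counts by $c(\lambda)(1+b+\log N+2\log(2+T/m_j))$, up to an additive constant.

Certificates need not come from causal or distributed protocols. They can also come from compressing the complete data log after the fact.

**Corollary 2.** *Let $\varepsilon>0$ and $\lambda>1$. Fix a prefix-free set of binary files, each of which decodes to sequences $\bar y_i$ and tolerances $\delta_i\ge0$ with $\sum_ig_i\delta_i\le\varepsilon$. There is a $\lambda\varepsilon$-emulator with $m(T)\le c(\lambda)(K+1)$ whenever some file of $K$ bits satisfies $\|y_i(k)-\bar y_i(k)\|\le\delta_i$ for all $i$ and all $k\le T$.*

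*Proof.* For each file, let $S_i(k)$ be the ball of radius $g_i\delta_i$ around the response of (3) to $\bar y_i$. This is a certificate, and it is valid up to $T$ under the stated condition. Give it the weight $2^{-K-1}$.

Add any complete family with its weights halved. Such a family is obtained by applying Lemma 1 to the protocol that sends every $\xi_i(k)$ rounded to accuracy $\varepsilon/N$. Now apply Theorem 1. ∎

**Remark 1.** Lemma 1 and Theorem 1 use only the form (4), with $\xi_i$ a causal function of the readings of sensor $i$. They also apply to time-varying Kalman filters with precomputed gains.

#### 4.4.3 Arbitrary norms

The voting protocol may need many slots in one step. With real-valued payloads, one packet per sensor and step suffices, which is the packet budget assumed in [1]. This version also works in every norm.

**Lemma 3.** *Fix any norm. Let $p$ be a probability distribution on countably many tuples $(S_1^h,\dots,S_N^h)$ of nonempty sets, each tuple having its sum in a ball of radius $\varepsilon$. If the sets*

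$$M_i=\{z:\ p(z\in S_i^h)\ge1-\theta\}$$

*are nonempty, then $M_1+\dots+M_N$ lies in a ball of radius $\lambda\varepsilon$.*

*Proof.* Choose $\bar z_i\in M_i$. Choose $s_i^h\in S_i^h$, with $s_i^h=\bar z_i$ whenever $\bar z_i\in S_i^h$. Let $o^h$ be the center of the ball for $h$. Put $d^h=\sum_is_i^h-o^h$ and $d=\sum_hp_hd^h$. The series converges because $\|d^h\|\le\varepsilon$.

Now let $z_i\in M_i$ be arbitrary. The set $E_i=\{h:\ z_i,\bar z_i\in S_i^h\}$ has $p(E_i)\ge1-2\theta=1/\lambda$. Put $t_i^h=1/(\lambda p(E_i))$ for $h\in E_i$, and $t_i^h=0$ otherwise. Then $0\le t_i^h\le1$ and $\sum_hp_ht_i^h=1/\lambda$.

The point $s_i^h+t_i^h(z_i-\bar z_i)$ lies in the convex hull of $S_i^h$. A sum of convex hulls is the convex hull of the sum, so

$$\Big\|d^h+\sum_it_i^h(z_i-\bar z_i)\Big\|\le\varepsilon .$$

Average over $h$ and multiply by $\lambda$. This shows that $\sum_iz_i$ is within $\lambda\varepsilon$ of the point $\sum_i\bar z_i-\lambda d$, which does not depend on the $z_i$. ∎

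**Theorem 2.** *For every norm, every complete family and every $\lambda>1$, there is a $\lambda\varepsilon$-emulator with payloads in $\mathbb R^n$ that satisfies (12) and in which each sensor transmits at most once per step.*

*Proof.* Form the sets $M_i$ from the live certificates. Sensor $i$ contends if $\xi_i(k)\notin M_i$, with payload $\xi_i(k)$. When it transmits, all certificates with $\xi_i(k)\notin S_i^h(k)$ are discarded. Their normalized weight exceeds $\theta$, so (12) follows as in Theorem 1.

Afterwards $\xi_i(k)$ lies in every live $S_i^h(k)$, and sensor $i$ does not contend again in this step. When the step ends, $\xi_i(k)\in M_i$ for all $i$. Take $\hat x(k)$ to be $\xi_0(k)$ plus the center of a ball from Lemma 3, chosen by a fixed rule. ∎

#### 4.4.4 Libraries that do not listen

Call a protocol *non-listening* if the packets of each sensor are a causal function of its own readings and the known inputs, and are sent in index order. Send-on-delta rules and triggers based on local filters are examples. Against such protocols, the size of the payloads plays no role.

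**Theorem 3.** *Fix any norm, $\lambda>1$ and $\eta>0$. For every library of non-listening $\varepsilon$-emulators, digital or not, there is a $\lambda\varepsilon$-emulator with unrestricted payloads such that*

$$m(T)\le(1+\eta)\,\frac{2\lambda}{\lambda-1}\Big(m_j(T)+\frac1\eta\ln\frac1{\pi_j}\Big)\qquad\text{for all } j,\ T,\ y,\ u.$$

*Proof.* Each sensor simulates its part of every library protocol and withholds the resulting packets. The agents keep a weight for each $j$, initially $\pi_j$, and $p$ denotes the normalized weights.

A sensor contends if the protocols for which it withholds a packet have $p$-weight greater than $\theta$. Its payload reports all its withheld packets; its readings since its last transmission suffice for this. The weights of those protocols are then multiplied by $e^{-\eta}$. Since the sensor now withholds nothing, it transmits at most once per step.

At the end of step $k$, let $R_i^j$ be the set of reading sequences on which sensor $i$, under protocol $j$, produces exactly the packets reported so far. If there is none, let $R_i^j$ consist of one arbitrary, publicly chosen sequence. Let $S_i^j$ be the set of values of $\xi_i(k)$ over $R_i^j$.

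Protocol $j$ has the same record on all of $\prod_iR_i^j$, so $\sum_iS_i^j$ lies in a ball of radius $\varepsilon$. If sensor $i$ withholds nothing for $j$, then $\xi_i(k)\in S_i^j$. As nobody contends, $\xi_i(k)\in M_i$ for all $i$. Lemma 3 then supplies an estimate with error at most $\lambda\varepsilon$.

Each packet multiplies the total weight by at most $1-\theta(1-e^{-\eta})$. Protocol $j$ is penalized at most $m_j(T)$ times, because each penalty reports at least one new packet of that protocol. Hence

$$\pi_je^{-\eta m_j(T)}\le\exp\big(-\theta(1-e^{-\eta})\,m(T)\big).$$

The claim follows from $1-e^{-\eta}\ge\eta/(1+\eta)$. ∎

### 4.5 Optimality of the constants

The lower bounds use the following *test system*. Let $n=1$, let $A$ and $B$ be arbitrary scalars, and let $C_i=1/G$ for all $i$. The first $G$ sensors are *counting sensors*, with $\mathbb Y_i=\{0,1\}$ and $L_i=1$. Any further sensors have $L_i=0$. Then $LC=1$, $\Phi=0$ and

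$$\hat x_{\rm c}(k)=y_1(k)+\dots+y_G(k).$$

Given a $\lambda\varepsilon$-emulator, we choose the readings gradually. At any time, each sensor has at most one *open* value that has not yet been chosen. We maintain the property that the record so far is the same for all choices of the open values.

Suppose that some sensor would contend in the next slot for some choice. Take the one with the lowest index, and fix its open value, if it has one, so that it contends. It then wins the slot with a definite payload, whatever the other open values are. This *forcing move* produces one packet, fixes at most one value and preserves the property.

If no forcing move exists, the step ends with the same estimate for all choices. The error bound then implies that

$$\text{at most } 2\lambda\varepsilon \text{ counting sensors have an open current reading.} \tag{13}$$

**Theorem 4.** *Let $\lambda\ge1$. For $\lambda=1$, read both constants below as $\infty$.*

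*(a) If $0<c<c(\lambda)$, there are a test system, an $\varepsilon>0$ and a finite library of $\varepsilon$-emulators with fixed-length payloads and the standard code, such that for every $\lambda\varepsilon$-emulator*

$$\sup_{T,y,u}\big(m(T)-c\min_j\ell_j(T)\big)=\infty .$$

*(b) If $0<c<2\lambda/(\lambda-1)$, the same holds for a finite library of non-listening $\varepsilon$-emulators, with $m_j$ in place of $\ell_j$.*

*In both parts the $\lambda\varepsilon$-emulator is deterministic and may use arbitrary payloads.*

*Proof of (a).* Choose $0<\sigma<\sigma'<1/\lambda$ such that $\kappa=\log(2/(1+\sigma))$ satisfies $c\kappa<1$. This is possible because $\kappa\to1/c(\lambda)$ as $\sigma\to1/\lambda$. For a large integer $r$, put $G=r^2$, $\varepsilon=\sigma'G/2$ and $u=0$. Then

$$G-r>2\lambda\varepsilon. \tag{14}$$

*Patterns.* A pattern is a word $\omega\in\{0,1,*\}^G$. It is *admissible* if it has at most $\sigma'G$ stars. An admissible pattern defines an $\varepsilon$-emulator $\Pi_\omega$, in which counting sensor $i$ transmits once if $\omega_i\ne*$ and $y_i(k)\ne\omega_i$. All unstarred readings are then known. The estimate is their sum plus half the number of stars.

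Draw a pattern with independent entries, equal to $*$ with probability $\sigma$ and to each of $0,1$ with probability $(1-\sigma)/2$. Consider an assignment of bits to $r$ positions. Call the pattern *compatible* with it if each of these positions holds the assigned bit or a star. This has probability $((1+\sigma)/2)^r=2^{-\kappa r}$.

Independently, the other positions hold at most $\sigma'G-r$ stars with probability at least $1/2$ for large $r$, by the law of large numbers. The pattern is therefore admissible and compatible with probability at least $\rho=2^{-\kappa r-1}$.

There are at most $(2G)^r$ assignments. Let $b$ be the least integer with $2^b>\rho^{-1}r\ln(2G)$, so that $b=\kappa r+O(\log r)$. Since $(2G)^r\exp(-\rho2^b)<1$, some list of $2^b$ patterns contains an admissible compatible pattern for every assignment. Fix such a list and replace its inadmissible members by the zero word.

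*Library.* Add $J=r^4$ *key sensors* with readings in $\mathbb N_{2^b}$. In each step of protocol $j\in\mathbb N_J$, key sensor $j$ first transmits its reading. This selects a pattern $\omega$ from the list, and $\Pi_\omega$ is then executed. Each of these protocols is an $\varepsilon$-emulator with $b$-bit payloads.

*Readings.* At the start of each step, declare all current readings open. By (13) and (14), we can make $r$ forcing moves. Then pick a listed pattern compatible with the fixed counting readings. Set the other counting readings to agree with it, and set all open key readings to its index.

The given emulator sends at least $r$ packets in the step. All but at most $r$ library protocols send exactly one packet, and the others send at most $1+G$. For every $T$, some $j$ therefore satisfies

$$T\le m_j(T)\le T(1+rG/J)=T(1+1/r).$$

By (6) and $N=r^2+r^4$,

$$\ell_j(T)\le1+T(1+1/r)(b+\log N+5)=1+T\big(\kappa r+O(\log r)\big).$$

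On the other hand, $m(T)\ge rT$. Since $c\kappa<1$, the claim follows by fixing a sufficiently large $r$ and letting $T\to\infty$.

*Proof of (b).* Choose integers $0<s<G$ with $1-1/\lambda<s/G<2/c$. Put $N=G$ and $\varepsilon=(G-s)/2$, so that $2\lambda\varepsilon<G$. The input does not affect $\hat x_{\rm c}$. We use $u(k-1)\in\mathbb N_G$ to *name* a sensor in each step $k\ge2$.

The library has one protocol for each set $P$ of $s$ sensors and each bit $a$. A sensor $i\in P$ transmits when its reading differs from a prediction. The prediction is $a$ if $k=1$ or $i$ is named, and $y_i(k-1)$ otherwise. The other sensors are silent. The sum of the readings in $P$ plus $(G-s)/2$ is then an estimate with error at most $\varepsilon$.

In step 1, all readings are open. In each later step, the named sensor receives a new open value, and all other sensors keep their values, open or fixed. In every step, make forcing moves until none exists. By (13), some current reading is then fixed. Name its sensor for the next step.

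After $T$ steps, at least $T$ distinct values have been fixed by forcing moves, so $m(T)\ge T$. Choose the remaining values arbitrarily. There are $G+T-1$ values in total. Each causes one packet in a fraction $s/(2G)$ of the library protocols, and these protocols send no other packets. Thus $\min_jm_j(T)\le s(G+T-1)/(2G)$. The claim follows because $cs/(2G)<1$. ∎

Corollary 1 and Theorem 4(a) solve Problem 1: **the smallest constant is $c(\lambda)$ for $\lambda>1$, and no constant exists for $\lambda=1$.** In the construction for (a), the ratio of packet counts grows in proportion to $b$. Against listening protocols, a deterministic guarantee must therefore count bits.

A *randomized emulator* is a probability distribution on emulators, sampled once and shared by all agents. We combine Yao's averaging argument [20] with a random covering in the spirit of Wyner [21].

**Proposition 1.** *Let $\lambda>1$. If Problem 1 is posed for randomized emulators, with the expectation of $m(T)$ in (7), then every feasible constant satisfies*

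$$c\ge\frac{\lambda}{2(\lambda-1)}\ge\frac{c(\lambda)}{4\ln2}.$$

*Proof.* Fix $0<\sigma_0<\sigma<\sigma'<1/\lambda$ and $0<\eta<1/2$. Use $G=r^2$, $\varepsilon$ and the random patterns from the proof of (a), with $N=G$ and $T=1$.

To *fill* a pattern means to replace its stars by independent fair bits. Let $a$ be an assignment to $r$ positions. If $\omega$ is admissible and has at least $\sigma_0r$ stars in these positions, let $X_a(\omega)$ be the probability that filling $\omega$ produces $a$ there. Otherwise let $X_a(\omega)=0$. Then $0\le X_a\le2^{-\sigma_0r}$. Given the star positions, a filled random pattern is uniform, so $\mathbb E[X_a]=(1-o(1))2^{-r}$.

Draw $K=\lceil r^22^{(1-\sigma_0)r}\rceil$ independent patterns. By Chernoff's bound, the sample mean of $X_a$ falls below $(1-\eta)\mathbb E[X_a]$ with probability at most $\exp(-(1-o(1))\eta^2r^2/2)$. There are only $\exp(O(r\log r))$ assignments. For large $r$, we can thus fix the patterns so that all sample means are at least $(1-2\eta)2^{-r}$.

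Let the library consist of the $\Pi_\omega$ for the admissible patterns drawn, with equal weights and the standard code. Let $Q$ be the law of the readings obtained by filling a uniformly chosen library pattern. Then $Q(a)\ge(1-2\eta)2^{-r}$ for all $a$. On each input in the support of $Q$, some library protocol is silent. For that protocol, the bracket in (7) is at most $1+\log K$.

Fix a deterministic $\lambda\varepsilon$-emulator and simulate it as follows. In each slot, go through the sensors in index order until one contends. Inspect a previously unknown reading only if its sensor would contend for at least one value. Uninspected readings do not affect the record, so (14) forces at least $r$ inspections.

For uniform readings, each inspection produces a packet with conditional probability at least $1/2$. The first $r$ inspections therefore produce at least $r/2$ packets in expectation. Their outcome is an assignment to $r$ positions. Under $Q$, the expectation is consequently at least $(1-2\eta)r/2$.

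Averaging over a randomized emulator yields $c(1+\log K)\ge(1-2\eta)r/2$. Let $r\to\infty$, and then $\eta\to0$ and $\sigma_0\to1/\lambda$. This proves the first inequality. The second follows from $-\ln(1-\theta)\ge\theta$. ∎

## 5 Distributed control

We turn to Problem 2. Let $A+BF$ be stable, and let $x_{\rm c}$ be the state under the centralized feedback $u=F\hat x_{\rm c}$. In the event-based system, each actuator applies its components of $u=F\hat x$. All agents can compute this input from the record, so Assumption 1 requires no further packets.

Different protocols now produce different inputs and hence different readings. We compare them for the same initial state and the same disturbances.

**Theorem 5.** *Let $\mathbb Y_i=\mathbb R^{p_i}$ and $\lambda>1$. Consider a library of digital $\varepsilon$-emulators, each with a feedback law that computes $u(k)$ from $k$ and its record. There is a protocol which, under $u=F\hat x$, satisfies*

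$$\|x(k)-x_{\rm c}(k)\|\le\lambda\varepsilon\sum_{t\ge0}\|(A+BF)^tBF\|$$

*for all $k$, $x(0)$, $v$ and $w$. It also satisfies (7) with $c=c(\lambda)$, where $\ell_j(T)$ is evaluated in the closed loop of protocol $j$.*

*Proof.* Let $x^u(k)=Ax^u(k-1)+Bu(k-1)$ with $x^u(0)=0$. The signal $y^0=y-Cx^u$ depends only on $x(0)$, $v$ and $w$. Substitution shows that $\hat x_{\rm c}^0=\hat x_{\rm c}-x^u$ obeys (2) with readings $y^0$ and zero input.

Each library loop defines a protocol for $y^0$. The agents compute that loop's $u$ and $x^u$ from the record, sensor $i$ acts on $y_i^0+C_ix^u$, and $x^u$ is subtracted from the estimate. This protocol approximates $\hat x_{\rm c}^0$ within $\varepsilon$ for every $y^0$, and its record is that of the closed loop.

Lemma 1 and Theorem 1 were proved for each fixed input. Apply them to these protocols with zero input. In the actual loop, run the resulting voting protocol on $y^0$, which the sensors obtain by subtracting $C_ix^u$. Add $x^u$ to its estimate. This gives (7), and $e=\hat x_{\rm c}-\hat x$ satisfies $\|e(k)\|\le\lambda\varepsilon$.

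The error $x-\hat x_{\rm c}$ does not depend on the input. Therefore $d=x-x_{\rm c}$ obeys

$$d(k)=(A+BF)d(k-1)-BFe(k-1),\qquad d(0)=0,$$

which gives the bound on the state. ∎

## 6 Examples

Two examples show why the constant can be independent of $N$ only with revised decisions and why it does not extend to all nonlinear reference designs.

### 6.1 Simultaneous triggers

Suppose that each sensor decides whether to transmit in a step before hearing any packet of that step, as in [1]. Take the test system with $N=G$ and $\lambda\varepsilon=N/4$.

In any step, at most $N/2$ sensors can be silent for both readings, since otherwise the error bound fails. Hence one of the two inputs "all zeros" and "all ones" makes at least $N/4$ sensors transmit. Every such emulator thus has $m(T)\ge NT/4$ on some sequence in which all sensors always agree.

Such a sequence has a prefix-free description of at most $T+2\log T+1$ bits. By Corollary 2, the voting protocol sends at most $c(\lambda)(T+2\log T+2)$ packets on it. Simultaneous triggers therefore lose a factor of order $N$, however their thresholds and gains are chosen.

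### 6.2 A reference design that is not additive

Let $N\ge2$ and $y_i(k)\in\{0,1\}$. Replace (2) by $\hat x_{\rm c}(k)=\min_iy_i(k)$, and let $\lambda\varepsilon<1/2$.

In each step, at least one input with exactly one reading equal to $1$ causes a packet. Otherwise no sensor contends for either reading, and "all zeros" cannot be told from "all ones". Every emulator thus has $m(T)\ge T$ on one of the $N^T$ sequences of such inputs.

A schedule $(i_1,\dots,i_T)$, continued arbitrarily, defines an exact emulator. Sensor $i_k$ transmits if it reads $1$, and only then do the others send their readings. A random schedule is silent on a given one of the above sequences with probability $(1-1/N)^T$.

By the union bound, some library of $\lceil(1-1/N)^{-T}T\ln N\rceil+1$ schedules contains a silent member for each sequence. With equal weights, the standard code and $T\to\infty$, bound (7) requires

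$$c\ge1\Big/\log\frac N{N-1}\ge(N-1)\ln2 .$$

## 7 Concluding remarks

For linear observers on a lossless bus, "transmit only when necessary" can be made a theorem about every measurement sequence. If the voting protocol has sent $m$ packets, then no digital library protocol could have met the tighter tolerance with a name and traffic of fewer than $m/c(\lambda)$ bits. No deterministic protocol achieves a better constant for all numbers of sensors.

The results concern communication only. The agents must evaluate quantiles over the family of certificates, and for a library of all programs we do not claim that this is computable. Unlike the multi-agent analysis in [1], ours also requires all agents to receive the same packets. Efficient implementations, tolerance of packet loss, and the exact constants for fixed $N$ and for randomized protocols remain open.
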